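# First-order Constrained Multilevel Min-Max Optimization with Randomized Followers: Dimension-Free Complexity at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Value-function penalties turn a constrained trilevel problem, such as distributed robust coreset selection, into a min-max-min problem. We ask what gradients can achieve when the inner problems cannot be solved globally. Let $k$ players successively minimize or maximize one $L$-smooth function of range $\Delta$, each over its own compact convex set. We seek an $\epsilon$-stationary solution in which the leader is deterministic and the followers may randomize. Put $T=\max\{2,L\Delta/\epsilon^2\}$. A deterministic projected gradient algorithm finds such a solution with $2^{O(kT)}$ gradients, in every dimension and without any convexity of the objective. For each fixed number $k\ge2$ of alternating levels, the exponent is optimal up to a constant factor. A variant uses $(kT)^{O(T^2\log T)}$ gradients, which is polynomial in the depth for fixed $T$. For fixed $k$, box constraints and polynomially bounded $T$, the problem also reduces in polynomial time to finding a high-precision KKT point of a *single-level* problem in two variables. On tree networks with Lipschitz losses and large fan-out, sampling turns our solutions into ordinary approximate stationary points.

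## I. Introduction

Robust coreset selection couples three decisions: which samples to keep, which model to train, and how to attack it. Jiao et al. [1] formulate it as a trilevel problem with level-wise constraints. They replace the lower levels by value functions and minimize a penalty function by projected gradients. Their analysis assumes that this penalty function, value functions included, is smooth and has exactly known gradients.

For nonconvex losses, value functions are generally nonsmooth, and an inner gradient method finds only a stationary response. What remains is a min-max-min problem with a smooth objective and no further structure. This raises a first question: *does a first-order method have any dimension-free guarantee on such a problem, and what does each level cost?*

Jiao et al. also argue from the polynomial hierarchy that deeper problems cannot be reduced to shallower ones. That argument concerns global optima, whereas gradient methods seek stationarity. This raises a second question: *does the hierarchy persist for first-order solutions?*

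The third level brings a specific obstacle. With two levels, every response certifies a lower bound on the leader's value, and a better response improves that bound. With three, a response certifies neither an upper nor a lower bound. Our method uses no function values. All players build one common path, the minimizers from one end and the maximizers from the other. The progress of every player then enters one telescoping sum with the same sign.

Throughout, a solution consists of a deterministic leader and finitely supported random responses, with each player stationary for its conditional mean gradient. Every local minimizer of the leader's value function satisfies this condition (Proposition 1). Our contributions are as follows.

**1.** We find such a solution with $2^{O(kT)}$ gradients for any smooth $k$-level min-max problem with compact convex level-wise constraints. This covers the penalty function of [1] for smooth losses and fixed penalty parameters. A variant is polynomial in $k$ for fixed $T$ (Theorem 1). To our knowledge, these are the first dimension-free guarantees for three or more alternating levels that need only a smooth, bounded objective.

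**2.** For fixed $k$, box constraints and polynomially bounded $T$, we reduce the problem in polynomial time to single-level smooth minimization at exponentially fine precision (Theorem 2).

**3.** A lower bound shows that the dimension-free complexity is $2^{\Theta(T)}$ at every fixed alternation depth $k\ge2$ (Theorem 3). Thus the third level, and each later one, changes only the constant in the exponent. We also obtain ordinary stationary points on networks with large fan-out (Theorem 4).

## II. Related Work

### A. Trilevel Optimization

Gradient methods for multilevel problems typically assume unique responses [2], strongly convex or contractive responses [3], [4], or a smooth penalty function [1]. Globally, each level of a linear multilevel program climbs one step in the polynomial hierarchy [5], [6].

### B. Nonconvex-Nonconcave Min-Max Optimization

Finding a single stationary pair is PPAD-hard under coupled constraints [7] and under product constraints [8]. The closest result is due to Bernasconi, Castiglioni, Celli and Hollender [9]. They prove a query lower bound $2^{n^{\Omega(1)}}$ in dimension $n$ at inverse-polynomial accuracy, and ask what happens at fixed accuracy. Their bound does not cover randomized followers, and we do not settle their question for single pairs.

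Tractable relaxations restrict the adversary [10], [11], or let all players randomize and restrict their deviations [12]. Our leader is deterministic, and every follower is tested conditionally on its history.

### C. Sources of the Techniques

Nested time scales appear in the swap-regret algorithms of [13], [14]. Choosing increments and telescoping function values along them is the idea behind online-to-nonconvex conversion [15]. Our potential uses Fukushima's regularized gap function [16]. The passage from a verifiable recursion to local search follows [17]. The lower bound hides directions as in [18] and arranges them dyadically, in the spirit of Bennett's pebbling [19].

## III. Constrained Multilevel Optimization with Randomized Followers

### A. Motivating Applications and Problem Setup

Let $X=X_1\times\cdots\times X_k\subset\mathbb R^n$ be a product of nonempty compact convex sets with available projections $\Pi_j$. Player $j$ chooses $x_j\in X_j$ after players $1,\dots,j-1$. It minimizes $s_jf$, where $s_j\in\{+1,-1\}$ and $s_1=+1$. Set $V_k=f$, and obtain $V_{j-1}$ from $V_j$ by minimizing or maximizing over $x_j$ accordingly. The leader's problem is $\min_{X_1}V_1$.

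*1) Robust coreset selection.* In [1], the variables are simplex weights $\alpha$, a model $w$, and attacks $q,p$. Write $f_1,f_2^{(1)},f_2^{(2)},f_3$ for their objectives, averaged over workers, and define

$$
\begin{aligned}
f={}&f_1(\alpha,q,w)+\rho_1\big[f_2^{(1)}(q,w)-f_2^{(1)}(q',w)\big]
+\rho_3\big[f_3(\alpha,w,p)-f_3(\alpha,w,p'')\big]\\
&+\rho_2\big[f_2^{(2)}(\alpha,w,p)-f_2^{(2)}(\alpha,w',p')-\phi f_3(\alpha,w',p')+\phi f_3(\alpha,w',p''')\big].
\end{aligned}
$$

Expanding the value functions shows that their penalty problem is

$$
\min_{\alpha,q,w,p}\ \max_{q',p'',w',p'}\ \min_{p'''}\ f. \tag{1}
$$

If the losses are smooth, so is $f$. Its constants $L$ and $\Delta$ depend on the penalty parameters.

*2) Hierarchical networks.* In a rooted network with $k$ tiers, each node owns a variable and each tier minimizes or maximizes. Every leaf has a loss that depends on the variables along its path from the root. Theorem 4 treats this setting.

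### B. Response Trees

A *response tree* is a finite rooted tree with levels $1,\dots,k$. Each vertex $v$ of level $j$ carries a point $x_v\in X_j$ and, if $j<k$, a probability distribution on its children. A random root-to-leaf path $v_1,\dots,v_k$ gives a random point $x\in X$ whose first block is deterministic. An ordinary point is a tree with one leaf.

### C. Forward-Backward Branching Gradient Algorithm

Fix an integer $H\ge2$, a weight $\lambda\ge16L$ and a base point $x^\circ\in X$. For $x,u\in X_j$ put

$$
q(x,g;u)=\langle g,x-u\rangle-\tfrac\lambda2\|u-x\|^2,\qquad
\psi(x,g)=\max_{u\in X_j}q(x,g;u).
$$

The maximizer is $x+d(x,g)$, where $d(x,g)=\Pi_j(x-g/\lambda)-x$.

The algorithm constructs paths $x^0,\dots,x^H$ in $X$. Let $\pi_j(i)=i$ for a minimizer and $\pi_j(i)=H-i$ for a maximizer, and write

$$
x_{j,i}=x_j^{\pi_j(i)},\qquad g_{j,i}=s_j\nabla_jf(x^{\pi_j(i)}).
$$

A path is specified by its steps: $x_{j,0}=x_j^\circ$ and $x_{j,i+1}=x_{j,i}+\delta_{j,i}$. The pairs $\sigma=(j,i)$ with $0\le i<H$ are the *stages*. They are ordered lexicographically, and $\sigma^+$ is the stage after $\sigma$. Finally, fix thresholds $\tau_0\le\tau_1\le\cdots$.

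> **Algorithm 1.** Call Build$((1,0),0)$, where Build$(\sigma,r)$ keeps all earlier steps fixed and does the following.
>
> 1. If no stage remains, query $\nabla f$ at $x^0,\dots,x^H$ and return a leaf.
> 2. Set $\delta_\sigma=0$ and $\mathcal T_0=$ Build$(\sigma^+,r)$. Let $a$ be the mean of $g_\sigma$ over $\mathcal T_0$.
> 3. If $\lambda^2\|d(x_\sigma,a)\|^2\le\tau_r$, return an *idle* node with the single child $\mathcal T_0$.
> 4. Otherwise set $\delta_\sigma=\frac12d(x_\sigma,a)$ and $\mathcal T_1=$ Build$(\sigma^+,r+1)$. Return a *branching* node with children $\mathcal T_0,\mathcal T_1$, each of probability $\frac12$.

For $0<h<H$, let $\sigma_j(h)$ be the stage $(j,i)$ with $\pi_j(i)=h$. At a node of this stage, the blocks $x_1^h,\dots,x_j^h$ are already fixed. Hence the nodes of stages $\sigma_1(h)<\dots<\sigma_k(h)$, labeled by $x_j^h$, form a forest of response trees. The output is the tree with the smallest stationarity gap among all these forests.

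## IV. Theoretical Analyses

**Definition 1 (Stationarity gap).** For a vertex $v$ of level $j$, let $\bar g_v=s_j\mathbb E[\nabla_jf(x)\mid v]$ and

$$
\operatorname{res}(v)=L\big\|x_v-\Pi_j(x_v-\bar g_v/L)\big\|.
$$

The gap of a response tree is $\max_j\big(\mathbb E\operatorname{res}(v_j)^2\big)^{1/2}$.

**Definition 2 ($\epsilon$-stationary tree).** A response tree is $\epsilon$-stationary if its gap is at most $\epsilon$.

The tolerance in [1] bounds a squared gap, so it corresponds to our $\epsilon^2$.

**Assumption 1.** The function $f$ is $C^1$ near $X$, its gradient is $L$-Lipschitz on $X$, and $\max_Xf-\min_Xf\le\Delta$.

This assumption is in force from now on, and $T=\max\{2,L\Delta/\epsilon^2\}$.

**Proposition 1 (Necessary condition).** Every local minimizer of $V_1$ on $X_1$ is the root of a $0$-stationary tree.

For a node $\nu$ of Algorithm 1 at stage $\sigma=(j,i)$, let bars denote means over the leaves below $\nu$. Put $\mu=16L^2/\lambda$, $d_\nu=d(x_\sigma,\bar g_\sigma)$, and

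$$
\Phi(\nu)=\psi(x_\sigma,\bar g_\sigma)+\sum_{l<j}\psi(x_{l,H},\bar g_{l,H})
+\sum_{(l,t)<\sigma}\left[\frac{\|\bar g_{l,t+1}-\bar g_{l,t}\|^2}{2\mu}-\langle\bar g_{l,t},\delta_{l,t}\rangle-\frac\lambda8\|\delta_{l,t}\|^2\right].
$$

The last sum runs over earlier stages. At a leaf we use $\sigma=(k,H)$.

**Lemma 1 (Endpoint bounds).** We have $\Phi\ge0$ at the root and $\Phi\le3\Delta$ at every leaf.

**Lemma 2 (One-step inequality).** If $\nu$ branches into $\nu_0,\nu_1$ with step $\delta_\nu$ in the second child, then

$$
\tfrac12\Phi(\nu_0)+\tfrac12\Phi(\nu_1)\ge\Phi(\nu)+\tfrac{3\lambda}{32}\big(\|\delta_\nu\|^2+\|d_\nu\|^2\big).
$$

If $\nu$ is idle with child $\nu_0$, then $\Phi(\nu_0)\ge\Phi(\nu)-\frac\mu2\|d_\nu\|^2$.

**Theorem 1 (Gradient complexity).** For every dimension, depth and sign pattern, Algorithm 1 returns an $\epsilon$-stationary tree under either of the following settings.

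(a) With $\lambda=16L$, $H=\lceil512T\rceil+1$ and $\tau_r=-1$, it uses $(H+1)2^{kH}=2^{O(kT)}$ gradients.

(b) With $H=\lceil1800T\rceil^2$, $\lambda=4L\sqrt H$ and $\tau_r=\frac{\epsilon^2}2(1+1/H)^r$, it uses $(kT)^{O(T^2\log T)}$ gradients.

For problem (1), each gradient takes one exchange of $O(\dim w)$ numbers per worker. Weights and attacks stay on the workers, and selecting the output requires only sums of squared residuals. Setting (a) therefore needs $2^{O(T)}$ communication rounds.

**Theorem 2 (Reduction to one level).** Fix $k$ and let each $X_j$ be a unit cube. Let the input consist of rational $L,\Delta,\epsilon$, the integer $\lceil T\rceil$ in unary, and a polynomial-time procedure evaluating $\nabla f$ to any requested number of bits. Assumption 1 is a promise. Then finding an $\epsilon$-stationary tree reduces in polynomial time to a problem in $\mathrm{PPAD}\cap\mathrm{PLS}$. Hence it reduces to finding an approximate KKT point of a smooth function on $[0,1]^2$, with the accuracy given in binary.

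**Theorem 3 (Optimality of the exponent).** There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $s_2=-1$ and $T\ge C$. Any randomized algorithm making at most $2^{cT}$ value and gradient queries in $X$ fails to find an $\epsilon$-stationary tree with probability at least $1/2$ on some instance of dimension $O(T^2+k)$. This holds even if only the root must be output.

For the last result, consider a rooted network whose leaves all lie in tier $k$ and whose other nodes have at least $N$ children. Node $z$ owns a variable in a compact convex set. Let $\omega_z$ be the probability that a uniform random descent visits $z$. Each leaf $\ell$ has an $L$-smooth loss $f_\ell$ of the variables on its root path, with range at most $\Delta$ and gradient norm at most $G$. Define $\operatorname{res}(z)$ as in Definition 1, using the weighted mean gradient of the leaves below $z$.

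**Theorem 4 (Ordinary points on networks).** With the number of full gradients in Theorem 1, one can sample a single value for every node such that, in every tier $j$,

$$
\mathbb E\sum_{z\text{ in tier }j}\omega_z\operatorname{res}(z)^2\le\big(\epsilon+G/\sqrt N\big)^2 .
$$

All proofs are in Section VI.

## V. Conclusion

When followers may randomize, smooth min-max problems with level-wise constraints have dimension-free complexity $2^{\Theta(L\Delta/\epsilon^2)}$ at every fixed alternation depth $k\ge2$. For fixed $L\Delta/\epsilon^2$, the cost is polynomial in the depth.

These are worst-case results, and Algorithm 1 is not meant for practical training. The computed followers are stationary but need not be optimal. For (1), the guarantee concerns the penalty problem with fixed parameters, and the lower bound concerns the general class rather than these particular losses. The best joint dependence on $k$ and $T$ remains open.

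## VI. Appendix: Proofs

### A. Proofs of Lemmas 1 and 2

The function $\psi(x,\cdot)$ is convex. Strong concavity of $q$ in $u$ gives

$$
\psi(x,g)\ge q(x,g;u)+\tfrac\lambda2\|x+d(x,g)-u\|^2\qquad(u\in X_j). \tag{2}
$$

In particular, $\psi(x,g)\ge\frac\lambda2\|d(x,g)\|^2$. For every $x\in X$ and sign $s$,

$$
\sum_{j:\,s_j=s}\psi\big(x_j,s\nabla_jf(x)\big)\le\Delta. \tag{3}
$$

Indeed, since $\lambda\ge L$, moving these blocks to their maximizers lowers $sf$ by at least the left side.

*Proof of Lemma 1.* At the root, $\Phi$ is a single nonnegative term.

At a leaf, let $A=\sum_\sigma\|\delta_\sigma\|^2=\sum_h\|x^{h+1}-x^h\|^2$. All minimizers end at $x^H$ and all maximizers at $x^0$. By (3), the $\psi$ terms total at most $2\Delta$. By smoothness, the squared gradient differences contribute at most $L^2A/(2\mu)=\lambda A/32$.

Consider the edge from $x^h$ to $x^{h+1}$. The term $\langle g_\sigma,\delta_\sigma\rangle$ of player $j$ on this edge equals

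$$
\begin{cases}
\langle\nabla_jf(x^h),\,x_j^{h+1}-x_j^h\rangle&\text{for a minimizer},\\
\langle\nabla_jf(x^{h+1}),\,x_j^{h+1}-x_j^h\rangle&\text{for a maximizer}.
\end{cases}
$$

For a maximizer, reversing the direction cancels the sign $s_j$. By smoothness, these terms sum over $j$ to at least $f(x^{h+1})-f(x^h)-\frac{3L}2\|x^{h+1}-x^h\|^2$. Summing over edges gives

$$
-\sum_\sigma\langle g_\sigma,\delta_\sigma\rangle\le\Delta+\tfrac{3L}2A\le\Delta+\tfrac{3\lambda}{32}A .
$$

Therefore $\Phi\le3\Delta+\big(\frac1{32}+\frac3{32}-\frac18\big)\lambda A=3\Delta$. ∎

*Proof of Lemma 2.* Let $\nu$ have stage $\sigma=(j,i)$, and write $x=x_\sigma$ and $d=d_\nu$. Every term of $\Phi(\nu)$ other than $\psi(x,\bar g_\sigma)$ also occurs in the children and is convex in the mean gradients. Its average over the children is thus at least its value at $\nu$. If the children begin a new player, their additional $\psi$ term is nonnegative and can be dropped.

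In a child, write $x'=x+\delta_\sigma$, $g=\bar g_{j,i}$ and $e=\bar g_{j,i+1}-g$. For any $u\in X_j$, Young's inequality bounds its remaining terms as follows:

$$
\psi(x',g+e)+\frac{\|e\|^2}{2\mu}-\langle g,\delta_\sigma\rangle-\frac\lambda8\|\delta_\sigma\|^2
\ \ge\ q(x',g;u)-\frac\mu2\|u-x'\|^2-\langle g,\delta_\sigma\rangle-\frac\lambda8\|\delta_\sigma\|^2. \tag{4}
$$

For an idle node, the choice $u=x+d$ proves the claim.

For a branching node, let $a,b$ be the means of $g_\sigma$ in the two children, and let $\delta=\frac12d(x,a)$. In the first child choose $u=x+2\delta$. By (2), the right side of (4) is at least

$$
q(x,a;x+d)+\tfrac\lambda2\|2\delta-d\|^2-2\mu\|\delta\|^2 .
$$

In the second child choose $u=x+d$. The right side equals

$$
q(x,b;x+d)+\tfrac\lambda2\big(\|d\|^2-\|d-\delta\|^2\big)-\tfrac\mu2\|d-\delta\|^2-\tfrac\lambda8\|\delta\|^2 .
$$

The two $q$ terms average to $\psi(x,\bar g_\sigma)$. The other terms average to

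$$
\tfrac\lambda4\big(3\|\delta\|^2-2\langle\delta,d\rangle+\|d\|^2\big)-\tfrac\mu4\big(4\|\delta\|^2+\|d-\delta\|^2\big)-\tfrac\lambda{16}\|\delta\|^2 .
$$

The first bracket is at least $\|\delta\|^2+\frac12\|d\|^2$, and the second is at most $6\|\delta\|^2+2\|d\|^2$. Since $\mu\le\lambda/16$, the total is at least $\frac{3\lambda}{32}(\|\delta\|^2+\|d\|^2)$. ∎

### B. Proof of Theorem 1

Follow a random root-to-leaf path of the computation tree. Lemmas 1 and 2 give

$$
\frac{3\lambda}{32}\,\mathbb E\sum_{\nu\text{ branching}}\big(\|\delta_\nu\|^2+\|d_\nu\|^2\big)\le3\Delta+\frac\mu2\,\mathbb E\sum_{\nu\text{ idle}}\|d_\nu\|^2. \tag{5}
$$

The quantity $\lambda\|x-\Pi_j(x-g/\lambda)\|$ is nondecreasing in $\lambda$ [20, Thm. 10.9]. Thus, as a vertex of a response tree, $\nu$ has residual at most $\lambda\|d_\nu\|$.

*(a)* No node is idle, so (5) gives $\mathbb E\sum_\nu\lambda^2\|d_\nu\|^2\le512L\Delta$. Some position $0<h<H$ contributes at most $512L\Delta/(H-1)\le\epsilon^2$. Conditioning on a suitable node of stage $\sigma_1(h)$ gives a tree with $\sum_j\mathbb E\operatorname{res}(v_j)^2\le\epsilon^2$. The computation has $2^{kH}$ leaves, each using $H+1$ gradients.

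*(b)* For each $i$, players with the same sign share the position $\pi_j(i)$. So (2), Jensen's inequality and (3) give

$$
\mathbb E\sum_\nu\|d_\nu\|^2\le\frac2\lambda\sum_\sigma\mathbb E\,\psi(x_\sigma,g_\sigma)\le\frac{4H\Delta}\lambda .
$$

The last term of (5) is therefore at most $32L^2H\Delta/\lambda^2=2\Delta$. Hence

$$
\mathbb E\sum_{\nu\text{ branching}}\lambda^2\big(\|\delta_\nu\|^2+\|d_\nu\|^2\big)\le B:=214L\Delta\sqrt H .
$$

Let $R$ count the second children on the path. A branching node with counter $r$ has $\tau_r<4\lambda^2\|\delta_\nu\|^2$, and the path enters its second child with probability $\frac12$. Thus $\mathbb E\sum_{r<R}\tau_r\le2B$. Since $\tau_R=\tau_0+H^{-1}\sum_{r<R}\tau_r$, we obtain $\mathbb E\tau_R\le\tau_0+2B/H$.

Let $Z_h$ be $\tau_R$ plus the sum of $\lambda^2\|d_\nu\|^2$ over the branching nodes of the path at stages $\sigma_1(h),\dots,\sigma_k(h)$. This bounds the squared residual at each of these $k$ stages, idle or not. For some $0<h<H$,

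$$
\mathbb EZ_h\le\tau_0+\frac{2B}H+\frac B{H-1}\le\frac{\epsilon^2}2+\frac{856L\Delta}{\sqrt H}\le\epsilon^2 .
$$

Conditioning on a suitable node of stage $\sigma_1(h)$ gives an $\epsilon$-stationary tree.

Finally, branching requires $\tau_r<\lambda^2\|d(x_\sigma,a)\|^2\le2\lambda\Delta$, by (2), Jensen's inequality and (3). So every path has

$$
R\le R_*:=1+\big\lceil2H\ln(16T\sqrt H)\big\rceil=O(T^2\log T).
$$

A leaf is determined by the stages at which its path takes a second child. There are thus at most $(kH+1)^{R_*}$ leaves, and every query belongs to one of them. ∎

### C. Proof of Theorem 2

We use two known facts. Finding an approximate fixed point of an efficiently computable Lipschitz self-map of a cube is in PPAD [21]. Finding an approximate KKT point of a smooth function on $[0,1]^2$, with accuracy in binary, is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [22].

An approximate fixed point of $x\mapsto\big(\Pi_j(x_j-s_j\nabla_jf(x)/L)\big)_j$ is a one-leaf solution. This is a reduction to PPAD. Solving either a given PPAD instance or a given PLS instance is a problem in both classes, so it remains to give a reduction to PLS.

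Take $\lambda=16L$ and $H=\lceil1400T\rceil+1$, and let every node branch. We replace subtrees by short, checkable summaries.

*Summaries.* A summary of a node at stage $\sigma$ consists of probability-weighted lists $\Lambda_0,\dots,\Lambda_H$, each with at most $n+2$ entries.

- For $0<h<H$, let $j$ be the first level with $\sigma_j(h)\ge\sigma$. An entry of $\Lambda_h$ consists of blocks $x_1,\dots,x_{j-1}$ and a response tree on levels $j,\dots,k$, with at most $n+2$ children per vertex.
- If there is no such level, or if $h\in\{0,H\}$, an entry is a point of $X$.
- Every entry of $\Lambda_h$ agrees with the blocks of $x^h$ fixed by the earlier steps.

For fixed $k$, a summary has polynomial size. It determines a mean gradient at every position, and hence a value of $\Phi$. Let $S_h$ be the expected sum of $\|d(x_v,\bar g_v)\|^2$ along a random path in a random entry of $\Lambda_h$, with points contributing zero. Call the summary *valid* if

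$$
\Phi+\frac{3\lambda}{32}\sum_hS_h\le3\Delta+\frac{1+\text{height of the node}}{kH+1}\,\Delta. \tag{6}
$$

*Merging.* The path at a leaf is a valid summary by Lemma 1. Suppose that two children have valid summaries, and that the second child's step was computed from the first child's summary. At each position, unite the two lists with weights $\frac12$.

Carathéodory's theorem reduces each list to $n+2$ entries while preserving its mean gradient and $S_h$. Gaussian elimination does this in polynomial time. If the parent's stage is $\sigma_j(h)$, all entries at position $h$ share their first $j$ blocks. Place them below one new vertex of level $j$. This raises $S_h$ by $\|d_\nu\|^2$.

The proof of Lemma 2 uses only the step rule and the averaging of mean gradients. So the merged summary is valid, with $\Delta/(kH+1)$ to spare.

This slack absorbs finite precision. Both $\Phi$ and $S_h$ are Lipschitz in the points, gradients and weights, with constants at most exponential in the input length. Round these data to a fixed, sufficiently large polynomial number of bits, keeping points feasible and weights normalized. Each merge and each test of (6) then errs by less than a tenth of the slack.

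*Local search.* A state consists of a node of the complete binary tree of depth $kH$ and a valid summary of that node. It also stores a valid summary of the first child wherever the root path takes the second child. The stored summaries determine all steps, so states can be checked in polynomial time.

The objective is the postorder index of the node. From a first child, store its summary and move to the first leaf below its sibling. From a second child, merge and move to the parent. Strings that are not states have objective $-1$ and move to the first leaf.

Under the promise, every move produces a state with a larger objective. So every local optimum holds a valid summary of the root. There $\Phi\ge0$, and (6) gives $\lambda^2\sum_hS_h\le700L\Delta$, including rounding. Some entry at some position $0<h<H$ therefore has squared gap at most $\epsilon^2/2$. Evaluating all entries finds an $\epsilon$-stationary tree. ∎

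### D. Proof of Theorem 3

Only the first two levels will affect $f$. Notation in this subsection is local, and all implied constants are absolute.

*1) Construction.* Let $D$ be a large integer, $Q=2^D$ and $m=100D$. Choose keys $e_0,\dots,e_Q\in\{\pm m^{-1/2}\}^m$, and call them *admissible* if distinct keys have inner product at most $1/4$. Write $[\beta]_t=\langle\beta,e_t\rangle$. For admissible keys and $\|\beta\|\le1$, at most one $t$ has $[\beta]_t\ge0.8$.

Fix a smooth nondecreasing function $\theta$ that equals $0$ up to $0.8$ and $1$ from $0.9$ on. It satisfies $\theta'^2=O(\theta)$, and $1-\theta(y)\le10(1-y)$ for $y\le1$. We call $\theta([\beta]_t)$ the *gate* of $\beta$ at time $t$.

For each height $h=0,\dots,D$, the leader has blocks $w_{h,0},w_{h,1},w_{h,2}$ and the follower has blocks $p_{h,1},p_{h,2}$. Every block ranges over the unit ball of $\mathbb R^m$.

A dyadic interval $I\subseteq[0,Q]$ of length $2^h$ has height $h$, left end $t_0$, midpoint $t_1$ and right end $t_2$. For $h=0$, set $t_1=t_2$ instead. Put $a_I=\theta([w_{h,0}]_{t_0})$, except that $a_{[0,Q]}=1$. For $j=1,2$ put

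$$
b_{I,j}=\theta([p_{h,j}]_{t_j}),\qquad
c_{I,j}=\mathbf 1_{h=0}+\sum_{|h'-h|\le1}\ \sum_{j'=0}^2\ \sum_{t\ge t_j}\theta([w_{h',j'}]_t).
$$

Also put

$$
r_{I,1}=2+[w_{h-1,0}]_{t_0}-[w_{h-1,0}]_{t_1},\qquad r_{I,2}=1+[w_{h-1,0}]_{t_1},
$$

with $r_{I,j}=0$ when $h=0$. Define $f=-U+S-R$, where

$$
U=\sum_{I,j}a_Ic_{I,j}\big(1-[p_{h,j}]_{t_j}\big),\quad
S=\sum_{I,j}a_Ib_{I,j}\big(1-[w_{h,j}]_{t_j}\big),\quad
R=\sum_{I,j}a_I(1-b_{I,j})r_{I,j}.
$$

For admissible keys, at most one interval of each height contributes near any feasible point. Its contribution has bounded derivatives and involves only adjacent heights. So $f$ has range $O(D)$, is $L_0$-smooth for an absolute constant $L_0\ge1$, and has gradient $O(1)$ in each block.

*2) A stationary root reveals the last key.* Consider an $\eta$-stationary tree with root $w$. Bars denote means over the follower. We write $o(1)$ for quantities that tend to $0$ with $\eta$, uniformly in $D$.

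If a block $\beta$ has improving gradient direction $g$ and residual $\varrho$, the projection inequality gives

$$
\langle g,u-\beta\rangle\le(2+\|g\|/L_0)\varrho=O(\varrho)\qquad(\|u\|\le1). \tag{7}
$$

Suppose $a_I>0$. The gradient in $p_{h,j}$ is $\kappa e_{t_j}$ with $\kappa\ge a_Ic_{I,j}$. Testing (7) with $u=e_{t_j}$ shows that every summand of $U$ has mean $o(1)$. In particular,

$$
a_Ic_{I,j}(1-\bar b_{I,j})=o(1). \tag{8}
$$

A leader block occurs locally in $O(1)$ monomials of $U$, and only through gates. Since $\theta'^2=O(\theta)$, the gradient of each monomial in that block is at most a constant times the square root of its value. So the mean gradient of $U$ in every leader block is $o(1)$.

For $j=1,2$, the descent direction of $w_{h,j}$ is therefore $a_I\bar b_{I,j}e_{t_j}+o(1)$. By (7),

$$
a_I\bar b_{I,j}\big(1-[w_{h,j}]_{t_j}\big)=o(1). \tag{9}
$$

As before, this makes the mean gradient of $S$ in $w_{h,0}$ equal to $o(1)$. When $a_I=1$, (8) and (9) leave two alternatives for each $j$:

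- (A) $[w_{h,j}]_{t_j}\ge0.9$. Then $c_{I,j}\ge1$, so $\bar b_{I,j}=1-o(1)$.
- (B) $[w_{h,j}]_{t_j}<0.9$. Then $\bar b_{I,j}=o(1)$, so $c_{I,j}=o(1)$.

Call $I$ *open* if $a_I=1$ and (B) holds for $j=2$. For small $\eta$, no interval of height $0$ is open, because there $c_{I,2}\ge1$.

We claim that an open interval $I$ of height $h\ge1$ has an open half. Let $K=[s,t]$ be the left half if (B) holds for $j=1$, and the right half otherwise. In both cases:

- every leader gate of height $h-1$ at a time at least $t$ is $o(1)$;
- either $s=0$, or some leader gate of height $h$ at time $s$ equals $1$.

Consider the mean gradient of $R$ in $w_{h-1,0}$. The interval $I$ contributes

$$
(1-\bar b_{I,1})e_{t_0}+(\bar b_{I,1}-\bar b_{I,2})e_{t_1}=e_s+o(1).
$$

At most one interval $J$ of height $h-1$ also contributes. If its left end is $s'$, it adds

$$
\theta'([w_{h-1,0}]_{s'})\sum_j(1-\bar b_{J,j})\,r_{J,j}\,e_{s'} .
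$$

If $J$ lies after $K$, then $a_J=o(1)$, so this vector is $o(1)$. If $J$ lies before $K$, then $c_{J,1},c_{J,2}\ge1$, and (8) again makes it $o(1)$. If $J=K$, it is a nonnegative multiple of $e_s$.

Thus the descent direction of $w_{h-1,0}$ is $\kappa e_s+o(1)$ with $\kappa\ge1$. By (7), $[w_{h-1,0}]_s=1-o(1)$, so $a_K=1$. The gate of $w_{h-1,2}$ at time $t$ is $o(1)$, so $K$ is open. This proves the claim.

For a sufficiently small absolute $\eta$, the interval $[0,Q]$ is therefore not open. That is,

$$
[w_{D,2}]_Q\ge0.9. \tag{10}
$$

*3) Each query reveals at most one key.* Let $f^{(t)}$ be $f$ with all keys after $e_t$ replaced by zero. Suppose that every block of a point has inner product below $0.8$ with $e_t,\dots,e_Q$. Then $f=f^{(t)}$ near that point.

Indeed, all gates at times at least $t$ vanish there. Every linear occurrence of a key after $e_t$ is multiplied by such a gate. For the constant term of $c_{I,j}$, this gate is $a_I$, since $t_0=t_j-1$. For $[w_{h-1,0}]_{t_1}$, the total coefficient in $R$ is $a_I(b_{I,1}-b_{I,2})$. The remaining occurrences are immediate.

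Draw the keys independently and uniformly. Run an algorithm with at most $Q$ queries, answering query $i$ by $f^{(i-1)}$, and treat its output root as query $Q+1$. Query $i$ is then independent of $e_{i-1},\dots,e_Q$. By Hoeffding's inequality, except with probability

$$
(Q+1)^2\big(5(D+1)e^{-0.32m}+e^{-m/32}\big)\le\tfrac1{10},
$$

the keys are admissible and all these inner products are below $0.8$. In that event the answers agree with $f$, and (10) fails. So for some admissible keys the algorithm succeeds with probability at most $1/9$.

*4) Scaling.* Put $\rho=\epsilon L_0/(L\eta)$, and replace $f$ by $(L\rho^2/L_0)f(\cdot/\rho)$ on the domain scaled by $\rho$. The new function is $L$-smooth, residuals are multiplied by $\epsilon/\eta$, and the range is $O(D\epsilon^2/L)$. Taking $D=\lfloor c'T\rfloor$ for a small absolute $c'$ finishes the proof. ∎

### E. Proof of Theorem 4

Treat each tier as one player. Let $f=\sum_\ell\omega_\ell f_\ell$, and use the norm $\|x\|^2=\sum_z\omega_z\|x_z\|^2$. In this norm, projections act node by node. The gradient block at $z$ is the weighted mean gradient of the leaves below $z$. By Jensen's inequality, $f$ is $L$-smooth. Theorem 1 therefore supplies an $\epsilon$-stationary response tree.

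Assign its root to the root of the network. Every other network node independently draws a child of the vertex assigned to its parent, and takes its own block from that vertex.

Condition on the vertex assigned to $z$. The expected gradient at $z$ is the corresponding block of that vertex's mean gradient. The contributions of the children of $z$ are independent and have norm at most $G$. So the gradient has variance at most $G^2/N$, or zero if $z$ is a leaf. The residual is $1$-Lipschitz in the gradient, and Minkowski's inequality gives the bound. ∎

### F. Proof of Proposition 1

We use three standard facts about a locally Lipschitz function $V$ and its Clarke subdifferential [23], [24, Prop. 8.5].

- $\partial V(u)$ is the convex hull of the limits of gradients at points tending to $u$.
- At a local minimizer over a closed convex set, some element of $-\partial V$ is normal to the set.
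- If $V$ is differentiable at $u$, a local $C^1$ minorant has the same value and gradient at $u$.

For $u=(x_1,\dots,x_j)$ near $X_1\times\cdots\times X_j$, consider continuations below level $j$ with zero residuals and at most $n+1$ children per vertex. Let $\mathcal D_j(u)$ be the set of their mean gradients $\mathbb E\nabla_uf$. It is convex by Carathéodory's theorem and has closed graph by compactness.

We show $\partial V_j(u)\subseteq\mathcal D_j(u)$ by downward induction. The case $j=k$ is immediate. Let $V_j$ be differentiable at $u$, and let $y$ be an optimal response of player $j+1$. After a change of sign, we may assume that this player minimizes.

With a minorant $\varphi$ of $V_j$ as above, $(u,y)$ locally minimizes $V_{j+1}-\varphi$ subject only to $y\in X_{j+1}$. So some $\xi\in\partial V_{j+1}(u,y)$ has $\xi_u=\nabla V_j(u)$ and $-\xi_y$ normal to $X_{j+1}$. By induction, $\xi$ is realized by a continuation, and in it $y$ has zero residual. Hence $\nabla V_j(u)\in\mathcal D_j(u)$. Limits and convex hulls complete the induction.

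The second fact, applied to $V_1$, now gives a tree whose root also has zero residual. ∎
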